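# Minimax error probabilities in contamination neighborhoods of multimodal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the error distribution be a symmetric ε-contamination of a symmetric density $g$. Let $R_n(a)$ be the minimax probability of missing the center by more than $a$ with $n$ observations. We prove that $R_n(a)^{1/n}$ converges to a Hellinger affinity $\rho_a$, for every such density and, in the maximum norm, in every dimension. The affinity is computed from lower envelopes of hyperbolic cosines along arithmetic progressions. On the line, suppose that $g$ has at most $m$ modes and that $\log g$ has finite mean absolute deviation under $g$. Then, if $\rho_a>0$, $R_n(a)$ equals $\rho_a^n$ at every sample size, up to a factor polynomial in $n$, $m$, that deviation and $1/\rho_a$. Some power of $n$ is unavoidable when $\varepsilon=0$. In a two-group design the same results hold with no symmetry.

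## 1. Introduction

In the robust location problem of Huber (1964), one observes $Y_i=\theta+Z_i$, $i=1,\dots,n$. The errors are independent, and their distribution $F$ is known only to lie in the neighborhood

$$\mathcal P_\varepsilon(G)=\{\alpha G+\varepsilon H: H\text{ a probability distribution}\},\qquad \alpha=1-\varepsilon,$$

of a model $G$ with density $g$. Symmetry of $F$ makes $\theta$ identifiable. Huber's theory leads to the asymptotic variance $1/I_\varepsilon$, where $I_\varepsilon$ is the least Fisher information in the neighborhood.

Huber found the least informative density when $g$ is log-concave. Collins and Wiens (1985) and the report [R] removed that restriction, under regularity conditions. In [R] the solution is the lower envelope of the squared hyperbolic cosines lying above $\alpha g$.

For a multimodal model this leaves the estimation problem unfinished. Fisher information measures only infinitesimal shifts. It does not see the risk of mistaking one mode for another, or for a mode manufactured by the contamination. It therefore does not say how well $\theta$ can be estimated from a given number of observations.

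This paper answers that question. We allow $\theta\in\mathbb R^d$, with the maximum norm $\|\cdot\|$, and study

$$R_n(a)=\inf_T\ \sup_{\theta,F}\ P_{\theta,F}\{\|T-\theta\|>a\},$$

where the infimum is over all estimates. Two problems are treated together. In both, one observes $(s_i,Y_i)$ with $Y_i=s_i\theta+Z_i$.

- **Location.** Here $s_i=1$, $g$ is even, and $F$ ranges over the members of $\mathcal P_\varepsilon(G)$ that are invariant under $z\mapsto-z$.
- **Two groups.** Here the $s_i$ are independent fair signs, independent of the errors. The density $g$ is arbitrary, and $F$ ranges over all of $\mathcal P_\varepsilon(G)$.

Huber (1968) solved the finite-sample problem with this loss exactly, for a log-concave model with unrestricted contamination. In that setting the risk does not tend to zero when $a$ is small. Large deviations of estimates without contamination were studied by Sievers (1978) and by Kester and Kallenberg (1986).

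Among recent finite-sample results, Gupta, Lee and Price (2023) bound the error by a smoothed Fisher information. Wang and Gao (2026) attain the two-point Hellinger bound, up to constants, for unknown symmetric log-concave densities. The closest result to ours is due to Compton and Valiant (2025). For a known unimodal density without contamination, they attain the two-point bound up to a factor 4 in the error, with $C\log(n/\delta)$ in place of $\log(1/\delta)$. They also show that it cannot be attained for all symmetric densities. We know of no earlier determination of the exponential rate of $R_n(a)$ under symmetric contamination.

Write $F_t$ for $F$ shifted by $t$, and define

$$A(F,F')=\int\sqrt{dF\,dF'},\qquad \rho(t)=\sup_{F\in\mathcal P_\varepsilon(G)}A(F,F_t),\qquad \rho_a=\sup_{\|t\|>2a}\rho(t).$$

For $t\ne0$, a *progression* is a set $\{x+jt:j\in\mathbb Z\}$. The density $g$ is summable on almost every progression, and in part (i) below we set it to zero on the others. For $\kappa>0$, let

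$$u(x)=\inf\Big\{c_1+c_2:\ c_1,c_2\ge0,\ \ c_1e^{\kappa j}+c_2e^{-\kappa j}\ge\sqrt{\alpha g(x+jt)}\ \text{ for all }j\in\mathbb Z\Big\}.\tag{1}$$

This is the envelope of [R], formed separately on each progression.

When $d=1$, we say that $g$ has *at most $m$ modes* if each set $\{g>y\}$ is a union of at most $m$ intervals. We also use two scale-free quantities:

$$\Lambda=1+\min_c\int|\log g-c|\,g,\qquad M=1+\Big(\int\|z\|\,g(z)\,dz\Big)\sup_{y\neq0}\frac{\|g(\cdot-y)-g\|_1}{\|y\|}.$$

The letter $C$ denotes absolute constants. The main result follows.

**THEOREM:** *Let $g$ be a probability density on $\mathbb R^d$, $0\le\varepsilon<1$ and $a>0$. In each of the two problems:*

*(i) If $\varepsilon>0$ and $t\ne0$, there is a $\kappa>0$ for which $u^2$ is a probability density. It belongs to $\mathcal P_\varepsilon(G)$, and*

$$\rho(t)=\int u(x)\,u(x-t)\,dx .$$

*If $x$ and $x+Nt$ are consecutive points of a progression at which $u^2=\alpha g$, then*

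$$u(x+jt)=\frac{u(x)\sinh[\kappa(N-j)]+u(x+Nt)\sinh[\kappa j]}{\sinh[\kappa N]},\qquad 0\le j\le N.$$

*Beyond a first or last such point, $u$ decreases by the factor $e^{-\kappa}$ at each step.*

*(ii) For every $n$,*

$$R_n(a)\ge\frac{\rho_a^{\,n+2}}{16\sqrt n},\qquad\text{and}\qquad\lim_{n\to\infty}R_n(a)^{1/n}=\rho_a .$$

*(iii) If $d=1$, $g$ has at most $m$ modes, $\Lambda<\infty$ and $\rho_a>0$, then for every $n$,*

$$R_n(a)\le C\,m\Lambda^2\,(n/\rho_a)^{13}\,\rho_a^{\,n}.$$

*(iv) In any dimension, if $M<\infty$ and $\rho_a>0$, then for every $n$,*

$$R_n(a)\le(2ndM/\rho_a)^{Cd}\,\rho_a^{\,n}.$$

The condition $\rho_a>0$ is automatic when $\varepsilon>0$. The condition on $\Lambda$ is mild. For a bounded density, $\Lambda$ is at most $1+\log\sup g$ plus the entropy of $g$. The upper bounds remain valid when each observation has its own contaminating distribution.

The constants in (ii) and (iii) do not depend on $g$, $\varepsilon$ or $a$, so all three may vary with $n$. Put $B=-\log\rho_a$, and let $n^*$ be the least sample size with $R_n(a)\le\delta$. Under the conditions of (iii),

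$$\big|\,n^*B-\log(1/\delta)\,\big|\le14B+C\log(2m\Lambda n^*).$$

Thus the required sample size is $\log(1/\delta)/B$, with leading constant one, whenever $\log(1/\delta)$ dominates the right side. At $\varepsilon=0$ this replaces the constants of Compton and Valiant by sharp ones, at the price of the assumption on $\Lambda$.

The classical theory appears as the limit of small errors.

**COROLLARY:** *Let $d=1$ and $I_\varepsilon<\infty$. Then $-\log\rho_a\sim a^2I_\varepsilon/2$ as $a\to0$. Suppose also that $g$ has finitely many modes and $\Lambda<\infty$. If $a_n\to0$ and $na_n^2/\log n\to\infty$, then*

$$-\log R_n(a_n)\sim na_n^2I_\varepsilon/2 .$$

Three examples conclude Section 2. They give the explicit solution for the normal model, show that the hardest shift need not be the shortest, and show that (iii) fails without a power of $n$. The last example has $\varepsilon=0$, and we do not know whether such a factor is needed for fixed $\varepsilon>0$. The exponent 13 has not been optimized. Our estimate depends on $g$, $\varepsilon$ and $a$, and we make no claim about the cost of computing it.

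The proof uses three classical ideas:

- estimation by pairwise tests based on affinities (Le Cam, 1973; Birgé, 1983);
- the variational formula of Donsker and Varadhan (1975);
- the least excessive majorant of optimal stopping (Dynkin and Yushkevich, 1969).

The main difficulty is that the optimal test for the shift $t$ depends on an entire progression and can change violently with $t$. We replace it by a nearly optimal local test, which can be controlled for all shifts at once.

## 2. Proof

**The Difference Equation and Solution:** Fix $t\ne0$ and $\lambda=\cosh\kappa>1$, and put

$$Ku(x)=\tfrac12[u(x+t)+u(x-t)].$$

Let $\omega\ge0$ be measurable and bounded on each progression. On each progression, the map $u\mapsto\max(\omega,Ku/\lambda)$ is monotone and contracts the supremum norm by the factor $1/\lambda$. It therefore has a unique bounded fixed point $\mathcal E\omega$, which is the increasing limit of

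$$\mathcal E_0\omega=\omega,\qquad \mathcal E_{k+1}\omega=\max(\omega,\,K\mathcal E_k\omega/\lambda).$$

By induction, $\mathcal E\omega$ is the least function $u$ satisfying

$$u\ge\omega,\qquad Ku\le\lambda u.\tag{2}$$

It satisfies $Ku=\lambda u$ wherever $u>\omega$.

Write $u_j$ for the values of $\mathcal E\omega$ on one progression. The solutions of $Ky=\lambda y$ are the sequences $y_j=c_1e^{\kappa j}+c_2e^{-\kappa j}$. Any such sequence lying above $\omega$ satisfies (2), so it lies above $u$.

Conversely, choose the solution with $y_0=u_0$ and $y_1=u_1$. The difference $e=y-u$ vanishes at 0 and 1 and satisfies $e_{j+1}+e_{j-1}\ge2\lambda e_j$. By induction, $e$ is nonnegative and nondecreasing as one moves away from these two points. Hence $y\ge u\ge0$ on $\mathbb Z$, which forces $c_1,c_2\ge0$.

For $\omega=\sqrt{\alpha g}$, it follows that $\mathcal E\omega$ is the function (1). Solving $Ku=\lambda u$ between contact points gives the hyperbolic sine formula in (i). Boundedness gives the geometric decay beyond them.

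For this $\omega$, the same map is a contraction of $L^2(\mathbb R^d)$. So $u$ belongs to $L^2$, depends continuously on $\lambda$ in $L^2$, and tends to $\omega$ as $\lambda\to\infty$.

As $\lambda\downarrow1$, $u$ increases. If its norm stayed bounded, the limit would be a nonzero element of $L^2$ that is nonnegative and concave on almost every progression. Such a sequence is constant, so this is impossible. Therefore, when $\varepsilon>0$, there is a value $\lambda_t$ at which $\int u^2=1$.

**Least Favorable:** Continue with $\omega=\sqrt{\alpha g}$ and any $\lambda>1$. By (2), $u$ is either positive or identically zero on each progression. In the first case put $q=Ku/u$ and $r(x)=u(x-t)/u(x)$. In the second case put $q=r=1$. Then $q\le\lambda$ everywhere, and $q=\lambda$ wherever $u^2>\alpha g$.

For every finite measure $F\ge\alpha G$, the arithmetic-geometric mean inequality gives

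$$A(F,F_t)\le\tfrac12\int r\,dF+\tfrac12\int r^{-1}\,dF_t=\int q\,dF\le\alpha\int qg+\lambda\,[F(\mathbb R^d)-\alpha].$$

Both inequalities are equalities when $F$ has density $u^2$. Consequently,

$$\Delta(\lambda):=\alpha\int qg+\varepsilon\lambda=\max_{F\ge\alpha G}\Big\{A(F,F_t)+\lambda\,[1-F(\mathbb R^d)]\Big\}.\tag{3}$$

At $\lambda=\lambda_t$ the maximizer $u^2$ is a probability density. It therefore attains $\rho(t)$, which proves (i). It is even when $g$ is even.

Since $\varepsilon\lambda\le\Delta(\lambda)$, and since $1-F(\mathbb R^d)\le\varepsilon$ in (3), we also have

$$\lambda_t\le1/\varepsilon,\qquad \Delta(\lambda)\le\rho(t)+\varepsilon(\lambda-\lambda_t)\quad\text{for }\lambda\ge\lambda_t.\tag{4}$$

**The Lower Bound:** Fix $t$ with $\|t\|>2a$ and $\rho=\rho(t)>0$. Let the errors have the density from (i), or $g$ if $\varepsilon=0$. Let $p_0$ and $p_1$ be the densities of one observation under $\theta=0$ and $\theta=t$. In both problems $\int\sqrt{p_0p_1}=\rho$.

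Consider $\ell=\frac12\log(p_0/p_1)$ under the probability density $\sqrt{p_0p_1}/\rho$. There is a measure-preserving involution that exchanges $p_0$ and $p_1$. It is $y\mapsto t-y$ for location and $(s,y)\mapsto(-s,y-st)$ for two groups. Hence $\ell$ is symmetric, and its characteristic function $\chi$ is real. Also $E\cosh\ell\le1/\rho$, so $E\ell^2\le2/\rho$.

No estimate is within $a$ of both $0$ and $t$. Therefore

$$R_n(a)\ge\frac12\int\min(p_0^{\otimes n},p_1^{\otimes n})=\frac{\rho^n}{2}\,Ee^{-|\ell_1+\dots+\ell_n|}=\frac{\rho^n}{2\pi}\int\frac{\chi(\xi)^n}{1+\xi^2}\,d\xi .$$

Let $n$ be even, so that the integrand is nonnegative. For $\xi^2\le\rho/(2n)$ we have $\chi(\xi)\ge1-1/(2n)$, and the integrand is at least $2/5$. This gives $R_n(a)\ge\rho^{n+1/2}/(8\sqrt{2n})$. For odd $n$, use $R_n\ge R_{n+1}$. Taking the supremum over $t$ proves the inequality in (ii).

**Local Tests:** Fix $0<\eta\le1/10$ and put $\zeta=\eta^3$. An *approximation* consists of a probability density $h$, a number $b>0$ and a bounded continuous function $w>0$ such that

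$$\|h-g\|_1\le\zeta,\qquad\int\min(h,b)\le\zeta,\qquad\max(h,b)\le w^2\le h+b.\tag{5}$$

In the location problem, $w$ is also required to be even. Define

$$\Gamma=\log(\sup w^2/b),\qquad J=\lceil2\Gamma/\eta\rceil,\qquad\mathcal L=\{1+k\eta:\ k\in\mathbb Z,\ 1\le k\le\eta^{-3}\}.$$

Since $\min(h,b)\ge e^{-\Gamma}h$, we have $e^{-\Gamma}\le\zeta$.

For $\lambda\in\mathcal L$ and $t\ne0$, let $v=v_{\lambda,t}=\mathcal E_Jw$. This function is continuous in $(x,t)$ and is unchanged when $t$ is replaced by $-t$. It is even if $w$ is even.

**LEMMA:** *(a) For all $\lambda\in\mathcal L$, $t$ and $x$, we have $v(x\pm t)/v(x)\le3\eta^{-2}$.*

*(b) For each $t$ there is a $\lambda\in\mathcal L$ such that*

$$\int(Kv/v)\,dF\le\rho(t)+10\eta\qquad\text{for all }F\in\mathcal P_\varepsilon(G).$$

*(c) For fixed $\lambda$, $\log v(x)$ is a fixed function of the numbers $\log w(x+jt)$, $|j|\le J$. This function is 1-Lipschitz for the maximum norm.*

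*Proof.* The iterate $\mathcal E_Jw(x)$ is a nondecreasing function of the values $w(x+jt)$, $|j|\le J$, and is homogeneous of degree one. This gives (c).

Let $U=\mathcal Ew$. The constant $\sup w$ satisfies (2), so $U\le\sup w$. By the contraction property and $\log\lambda\ge\eta/2$,

$$0\le U-v\le\lambda^{-J}\sup w\le e^{-\Gamma/2}\sqrt b\le\eta v .$$

Writing $\tilde q=KU/U$, we obtain

$$Kv/v\le(1+\eta)\tilde q,\qquad\tilde q\le\lambda\le1+\eta^{-2}.\tag{6}$$

This gives (a).

For (b), put $\varepsilon'=\max(\varepsilon,\eta^2)$ and $\alpha'=1-\varepsilon'$. Let $\rho'$, $\Delta'$ and $\lambda_t'$ refer to the $\varepsilon'$-neighborhood of $h$. For any $H$, the measures $\alpha'h+\varepsilon'H$ and $\alpha g+\varepsilon H$ are within $3\eta^2$ in $L^1$. Their square roots are then within $\sqrt3\,\eta$ in $L^2$. It follows that $\rho'(t)\le\rho(t)+4\eta$.

By (4), $1<\lambda_t'\le\eta^{-2}$. Rounding $\lambda_t'$ up to a point $\lambda$ of $\mathcal L$ and using (4) again gives

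$$\Delta'(\lambda)\le\rho(t)+5\eta.$$

For this $\lambda$, let $u=\mathcal E\sqrt h$, and let $q$ be its ratio as defined above. The ratio is unchanged when $h$ is multiplied by $\alpha'$, so $\Delta'(\lambda)=\alpha'\int qh+\varepsilon'\lambda$.

The function $u+\sqrt b$ satisfies (2) with $\omega=w$. Hence $u\le U\le u+\sqrt b$. Since also $U\ge w$, we get $\tilde q\le q+\sqrt b/w$. By the Cauchy–Schwarz inequality and (5),

$$\int\frac{\sqrt b}{w}\,h\le\Big(\int\frac{bh}{w^2}\Big)^{1/2}\le\Big(\int\min(h,b)\Big)^{1/2}\le\eta .$$

Thus, for every $F\in\mathcal P_\varepsilon(G)$,

$$\begin{aligned}\int\tilde q\,dF&\le\alpha\int\tilde qh+\varepsilon\lambda+\lambda\zeta\\&\le\alpha'\int\tilde qh+\varepsilon'\lambda+2\eta\\&\le\Delta'(\lambda)+3\eta\ \le\ \rho(t)+8\eta .\end{aligned}$$

Together with (6), this proves (b). ∎

**The Estimate:** For each pair $\pm t$, choose a value $\lambda(t)$ as in (b), and write $v_t=v_{\lambda(t),t}$. Define

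$$L_\theta(t)=\prod_{i=1}^n\frac{v_t\big(Y_i-s_i(\theta+t)\big)}{v_t(Y_i-s_i\theta)},\qquad S=\{\theta:\ L_\theta(t)\le\tfrac12\text{ whenever }\|t\|>2a\}.$$

Since $L_\theta(t)\,L_{\theta+t}(-t)=1$, the set $S$ has diameter at most $2a$. Let $T$ be the center of the smallest coordinate box containing $S$, and put $T=0$ if $S$ is empty. If the true $\theta$ belongs to $S$, then $\|T-\theta\|\le a$.

Divide the shifts into the classes

$$\mathcal T_\lambda=\{t:\ \|t\|>2a,\ \lambda(t)=\lambda\},\qquad\lambda\in\mathcal L.$$

On each class, $L_\theta(t)$ is jointly continuous in $t$, $\theta$ and the data. A countable dense subset of each class therefore suffices to define $S$. In particular, $S$ is closed and $T$ is measurable.

At the true parameter,

$$L_\theta(t)=L(t):=\prod_ir_t(s_i,Z_i),\qquad r_t(s,z)=v_t(z-st)/v_t(z).$$

In both problems $Er_t=\int(Kv_t/v_t)\,dF$. For two groups this follows by averaging over the sign. For location it follows because $F$ and $v_t$ are symmetric. Hence

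$$Er_t\le\varrho:=\rho_a+10\eta\qquad\text{for }\|t\|>2a .$$

Markov's inequality now gives

$$P\{\|T-\theta\|>a\}\le2\sum_{\lambda\in\mathcal L}E\sup_{t\in\mathcal T_\lambda}L(t).\tag{7}$$

The bounds on (7) below use only the Lemma, the inequality $Er_t\le\varrho$ and independence. They therefore allow a different contaminating distribution for each observation.

**Finitely Many Modes:** Let $d=1$, and let $V$ be the total variation of $\log w$. Take points $t_1<\dots<t_p$ in one class $\mathcal T_\lambda$. For fixed $z$ and $j$, the points $z+jt_l$ are monotone in $l$. Parts (a) and (c) of the Lemma therefore give, for every $(s,z)$,

$$\sum_l|r_{t_{l+1}}(s,z)-r_{t_l}(s,z)|\le3\eta^{-2}(4J+2)V .$$

Changing the $n$ factors of $L$ one at a time and using independence gives

$$E|L(t_{l+1})-L(t_l)|\le\varrho^{n-1}\sum_iE\,|r_{t_{l+1}}(s_i,Z_i)-r_{t_l}(s_i,Z_i)|.$$

The maximum of the $L(t_l)$ is at most $L(t_1)$ plus the sum of these increments. Exhausting a countable dense subset of the class, we obtain from (7)

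$$R_n(a)\le2\eta^{-3}\big[\varrho^n+3n\eta^{-2}(4J+2)V\varrho^{n-1}\big].\tag{8}$$

It remains to construct a suitable approximation. Let $c$ attain the minimum in $\Lambda$, and put $\gamma=16\Lambda/\zeta$ and $b_0=e^{c-\gamma}$. Truncating $\log g-c$ to $[-\gamma,\gamma]$ gives the function

$$\beta=-\gamma+\int_{-\gamma}^{\gamma}\mathbf 1\{g>e^{c+y}\}\,dy .$$

Let $\beta_\sigma$ be its convolution with a smooth even probability density supported in $[-\sigma,\sigma]$. Since each level set consists of at most $m$ bounded intervals, $\beta_\sigma$ has total variation at most $4m\gamma$.

Put $h_0=e^{c+\beta_\sigma}-b_0\ge0$. As $\sigma\to0$, $h_0$ converges in $L^1$ to

$$g-\min(g,b_0)-(g-e^{c+\gamma})_+ .$$

By Markov's inequality,

$$\int(g-e^{c+\gamma})_+\le\frac\Lambda\gamma,\qquad\int\min(g,b_0)\le G\{g<e^{c-\gamma/2}\}+e^{-\gamma/2}\le\frac{3\Lambda}\gamma .$$

For small $\sigma$, therefore,

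$$\|h_0-g\|_1\le5\Lambda/\gamma,\qquad\int\min(h_0,b_0)\le8\Lambda/\gamma.$$

Divide $h_0$ and $b_0$ by $\int h_0$ to obtain $h$ and $b$, and put $w=\sqrt{h+b}$. Then (5) holds, and $w$ is even if $g$ is. Moreover,

$$\Gamma\le2\gamma,\qquad J\le5\gamma/\eta,\qquad V\le2m\gamma .$$

Substitution in (8) yields

$$R_n(a)\le C\,m\Lambda^2\,n\,\eta^{-12}(\rho_a+10\eta)^{n-1}.$$

The choice $\eta=\rho_a/(10n)$ proves (iii).

**Several Dimensions:** Suppose that $\log w$ is $D$-Lipschitz and that $w=\sqrt b$ outside the cube $[-W,W]^d$. Fix $\lambda$. By part (c) of the Lemma, $\log r_t(s,z)$ is $D'$-Lipschitz in $t\in\mathcal T_\lambda$, where $D'=(2J+1)D$.

Partition $\mathbb R^d$ into cubes of side $1/(nD')$. List those that meet $\mathcal T_\lambda$ as $Q_1,Q_2,\dots$, and choose $t_k\in Q_k\cap\mathcal T_\lambda$. Then $L(t)\le eL(t_k)$ for all $t\in Q_k\cap\mathcal T_\lambda$.

Call $Q_k$ *active for $z$* if it contains a point $t$ with $z+jt\in[-W,W]^d$ for some $1\le|j|\le J+1$. For each $z$, the number of active cubes is at most

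$$N=(2J+2)\lceil2WnD'+2\rceil^d.$$

If $Q_k$ is active for none of $Z_1,\dots,Z_n$, then $w(Z_i+jt_k)=\sqrt b$ for all $i$ and all these $j$. So $L(t_k)$ has the same value for all such cubes. If there is any such cube, there is one among the first $nN+1$. Hence

$$\sup_{\mathcal T_\lambda}L\le e\sum_{k\le nN+1}L(t_k)+e\sum_{i=1}^n\ \sum_{k:\,Q_k\text{ active for }Z_i}L(t_k).$$

In the $i$th inner sum, condition on the $i$th observation and bound its factor by part (a) of the Lemma. With (7), this gives

$$R_n(a)\le C\eta^{-5}\,nN\,(\rho_a+10\eta)^{n-1}.\tag{9}$$

For an arbitrary density $g$, choose a compactly supported Lipschitz density $h$ within $\zeta$ of $g$ in $L^1$, taking it even if $g$ is even. Choose $b$ small and put $w=\sqrt{h+b}$. Then (5) holds and $N=O(n^d)$. By (9), $\limsup R_n(a)^{1/n}\le\rho_a+10\eta$. Letting $\eta\to0$ completes the proof of (ii).

For (iv), rescale so that $\|g(\cdot-y)-g\|_1\le\|y\|$ for all $y$ and $\int\|z\|g\le M$. Put $W_0=8M/\zeta$ and $\sigma=\zeta/(4d)$. Condition $G$ on $\{\|z\|\le W_0\}$, and let $h$ be the convolution of the result with

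$$k(y)=\frac{e^{-\|y\|/\sigma}}{d!\,(2\sigma)^d}.$$

Under $k$, the mean of $\|y\|$ is $d\sigma=\zeta/4$. Thus $\|h-g\|_1\le\zeta/2$, and $h$ gives mass at most $\zeta/4$ to $\{\|z\|>W_0+1\}$. So (5) holds with

$$b=\tfrac12\zeta\,(2W_0+2)^{-d},\qquad w^2=\max(h,b).$$

The function $\log h$ is $1/\sigma$-Lipschitz, and $h(z)\le k(0)\exp[-(\|z\|-W_0)_+/\sigma]$. Consequently $\Gamma\le Cd\log(dM/\zeta)$, and we may take $D=4d/\zeta$ and $W\le CdM/\zeta$. Then $N\le(ndM/\eta)^{Cd}$, and (9) with $\eta=\rho_a/(10n)$ proves (iv). ∎

**Small Errors:** We prove the Corollary. For a density $u^2$ with finite Fisher information $4\|u'\|_2^2$,

$$1-\int u(x)u(x-t)\,dx=\tfrac12\|u-u(\cdot-t)\|_2^2\le\tfrac12t^2\|u'\|_2^2 .$$

Therefore $1-\rho(t)\le t^2I_\varepsilon/8$.

For the converse, let $t_k\to0$ be such that $8[1-\rho(t_k)]/t_k^2$ tends to a limit $I^*$. Let $u_k^2$ attain $\rho(t_k)$. Along a subsequence, $u_k$ converges weakly in $L^2$ to some $u\ge\sqrt{\alpha g}$ with $\|u\|_2\le1$. The difference quotients $[u_k-u_k(\cdot-t_k)]/t_k$ converge to $u'$ as distributions. Hence $4\|u'\|_2^2\le I^*$.

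Supply the missing mass $1-\|u\|_2^2$ by a normal density of large variance. Subadditivity of Fisher information then gives $I_\varepsilon\le I^*$. Thus

$$1-\rho(t)\sim t^2I_\varepsilon/8\qquad\text{as }t\to0 .$$

Now fix $t_0>0$. For $|t|\ge t_0$, the total variation distance between $F$ and $F_t$ is at least $\alpha\sup_xG\big((x,x+t_0]\big)>0$. It is also at most $\sqrt{1-A(F,F_t)^2}$. So $\rho(t)$ is bounded away from one for $|t|\ge t_0$, and in particular $I_\varepsilon>0$.

It follows that $-\log\rho_a\sim a^2I_\varepsilon/2$. The second assertion of the Corollary follows from (ii) and (iii). ∎

**Examples:** All three concern location on the line.

*The normal model.* Let $G=\Phi$, $\varepsilon>0$ and $t=2a$. Choose $c>0$ so that

$$\alpha\Big[2\Phi(c+a)-1+2\,\frac{\Phi(c+a)-\Phi(c-a)}{e^{2ac}-1}\Big]=1 .$$

Let $\psi_c(x)=\max(-c,\min(x,c))$ be Huber's function. Put $u^2=\alpha g$ on $[-c-a,c+a]$, and extend $u$ by

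$$u(x+a)/u(x-a)=e^{-a\psi_c(x)}.$$

Then $\int u^2=1$. With $\kappa=ac$, the function $u$ satisfies (2), with $Ku=\lambda u$ outside that interval. It is therefore the envelope (1), and

$$\rho(2a)=\alpha\Big[e^{-a^2/2}\big(2\Phi(c)-1\big)+\frac{\Phi(c+a)-\Phi(c-a)}{\sinh ac}\Big].$$

For every symmetric $F$ in the neighborhood, $Ee^{a\psi_c(Z-a)}=\int q\,dF\le\rho(2a)$. Since $\psi_c$ is monotone, Markov's inequality shows that Huber's M-estimate with this $c$ has error probability at most $2\rho(2a)^n$. By (ii) and the continuity of the formula in $a$, we have $\rho_a=\rho(2a)$.

*Two modes.* Let $G$ be uniform on the two intervals of length $1/4$ centered at $\pm1$, and let $\varepsilon>0$. For $t=3/2$, each progression meets the support at most once, and (i) gives

$$\rho(3/2)=\sqrt{1-\alpha^2}.$$

For $t=2$, a progression that meets the support does so at two adjacent points, and (i) gives

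$$\rho(2)=\alpha/2+\sqrt\varepsilon .$$

The second value is always the larger. At $\varepsilon=0.1$ the two are $0.436$ and $0.766$. For $a=3/4$, the risk is therefore not governed by shifts of length near $2a$.

*A power of $n$ is needed.* Let $\varepsilon=0$, $p=(\log n)/(100n)$ and $a=p/2$. With $\varphi$ the standard normal density, put

$$g=(1-p)\varphi+\mathbf 1_{[-p/2,\,p/2]} .$$

Then $m=1$ and $\Lambda\le C$. For $|t|>p$, we have $g\ge1$ and $g(\cdot-t)\le0.4$ on $[-p/2,p/2]$. Hence $\rho_a\le1-p/15$, so $\rho_a^n\le n^{-1/1500}$. Also $\rho_a\to1$ as $n\to\infty$.

Consider the centers $\theta_k=2pk$, $1\le k\le n^{1/4}$. For large $n$, the $\chi^2$-divergence of $g(\cdot-\theta_k)$ from $\varphi$ is at most

$$2(e^{\theta_k^2}-1)+2p/\varphi(1)\le9p.$$

The Kullback–Leibler divergence of the whole sample is then at most $0.09\log n$. Fano's inequality gives $R_n(a)\ge1/2$ for large $n$. Thus $R_n(a)/\rho_a^n$ grows at least like a power of $n$.

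## References

[R] Technical report on least informative distributions in ε-contamination neighborhoods of non-log-concave models. This is the source paper for the present work; its title page was not available.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in ε-contamination models. *Ann. Statist.* 13, 1078–1096.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1–47.

Dynkin, E. B. and Yushkevich, A. A. (1969). *Markov Processes: Theorems and Problems.* Plenum, New York.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

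Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* 14, 648–664.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Sievers, G. L. (1978). Estimates of location: a large deviation comparison. *Ann. Statist.* 6, 610–618.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
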